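# A SHORT PROOF OF KERSTING'S APPROXIMATION THEOREM FOR THE ROBBINS–MONRO PROCESS

Claude

*Autonomous unpublished manuscript*

Kersting (1977) showed that a one-dimensional Robbins–Monro process with steps $c/n$ can be constructed so that it almost surely follows a weighted sum of independent, identically distributed random variables. His assumptions are Blum's conditions, weak continuity of the observation laws, and, at the root, a positive slope and two Hölder conditions. We prove the full theorem, for every $c>0$, from martingale convergence and Kronecker's lemma alone. One supermartingale with a random weight replaces the consistency theorem, the mean square estimates and the localization used in the original proof.

## 1. Introduction.

Suppose that an experiment at level $x\in\mathbb R$ has an outcome with law $H_x$ and mean

$$M(x)=\int y\,H_x(dy),$$

and that $M(\theta)=0$. Fix $c>0$. The procedure of Robbins and Monro (1951) for finding $\theta$ is

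$$X_{n+1}=X_n-cn^{-1}Y_n, \tag{1.1}$$

where $Y_n$ has conditional law $H_{X_n}$ given $X_1,\dots,X_n$. We call $(X_n)$ a Robbins–Monro process for $(H_x)$. By a theorem of Blum (1954), $X_n\to\theta$ almost surely when $EX_1^2<\infty$ and the following four conditions hold.

CONDITION 1. $|M(x)|\le d_1+d_2|x|$ for some constants $d_1,d_2$ and all $x$.

CONDITION 2. $(x-\theta)M(x)>0$ whenever $x\ne\theta$.

CONDITION 3. $\inf\{|M(x)|: r<|x-\theta|<R\}>0$ whenever $0<r<R<\infty$.

CONDITION 4. The variances of the laws $H_x$ have a common bound $\tau^2<\infty$.

Under three further conditions, Kersting (1977) approximated $X_n-\theta$ by a weighted sum of independent random variables. From this he deduced a law of the iterated logarithm and an invariance principle. Ruppert (1982) obtained representations by weighted averages for multidimensional procedures with dependent noise.

The main work in the approximation is a preliminary rate of convergence, which is needed to linearize (1.1). The obstacle is that the slope of $M$ is controlled only near $\theta$. Kersting assumes at first that $M$ lies between two linear functions on the whole line, and applies mean square estimates of Chung (1954) and Venter (1966). He then removes this assumption by combining Blum's theorem with a second process, started at a late time and driven by modified laws.

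Later treatments obtain almost sure rates without a second process, but they also proceed in stages. Zhang (2016, Section 2) takes convergence as given, and then uses estimates for products of random factors and summation by parts. Lazrieva, Sharia and Toronjadze (2007) and Sharia and Zhong (2016, Proposition 2.3) treat convergence first and the rate afterwards. Liu and Yuan (2022, Lemma 1) derive a rate directly from the theorem of Robbins and Siegmund (1971), but under a global contraction inequality which is not available here.

We obtain boundedness, convergence and the rate from a single inequality. The error $X_n-\theta$ is multiplied by a weight which grows no faster than the current drift can compensate, and no faster than $n^s$, where $s<\frac12$. The square of the product is then a supermartingale up to a summable term, wherever the process happens to be. The argument needs no prior consistency theorem, moment rates, auxiliary process or product estimates.

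This choice of weight, in Step 2 below, is the contribution of the present note; we have not seen it elsewhere. The other ideas are borrowed. The quantile coupling in Step 1 is Kersting's, and so are the telescoping and the use of Kronecker's lemma in Step 3; we only shorten them. Writing the recursion in terms of the secant slope of $M$ is classical. Forming a supermartingale by means of a predictable weight and a summable correction is the method of Robbins and Siegmund (1971).

## 2. Results.

Put $F_x(t)=H_x((-\infty,t))$ and

$$Q(x,z)=F_x^{-1}(z)=\sup\{t: F_x(t)\le z\},\qquad 0<z<1 .$$

Kersting's remaining hypotheses are the following.

CONDITION 5. The map $x\mapsto H_x$ is weakly continuous.

CONDITION 6. For some $\alpha>0$ and $\beta>0$,

$$M(x)=\alpha(x-\theta)+O(|x-\theta|^{1+\beta})\qquad\text{as } x\to\theta .$$

CONDITION 7. For some $\gamma\in(0,2]$,

$$\int_0^1\big(Q(x,z)-Q(\theta,z)\big)^2\,dz=O(|x-\theta|^{\gamma})\qquad\text{as } x\to\theta .$$

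THEOREM 1 (Kersting). *Assume Conditions 1–7. Let $c>0$, and let $\mu$ be a law on $\mathbb R$ with finite second moment. On a suitable probability space there are sequences $(X_n)$ and $(V_n)$ with the following properties.*

(i) *$(X_n)$ is a Robbins–Monro process for $(H_x)$, and $X_1$ has law $\mu$.*

(ii) *The $V_n$ are independent, each with law $H_\theta$.*

(iii) *If $c\alpha>\frac12$ and $0<\varepsilon<\min(c\alpha-\frac12,\ \beta/2,\ \gamma/4)$, then*

$$n^{1/2}(X_{n+1}-\theta)+cn^{-1/2}\sum_{k=1}^n (k/n)^{c\alpha-1}V_k=o(n^{-\varepsilon})\quad\text{a.s.}$$

(iv) *If $c\alpha\le\frac12$, then*

$$n^{c\alpha}(X_{n+1}-\theta)+c\sum_{k=1}^n k^{c\alpha-1}V_k$$

*has a finite limit a.s.*

Kersting states (iii) with $O(n^{-\varepsilon})$ for some $\varepsilon>0$. The range given here is implicit in his estimates.

The proof relies on three textbook facts, which can be found in Williams (1991), Sections 11.7, 12.13 and 12.7.

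(A) A nonnegative supermartingale has a finite limit a.s.

(B) Let $\zeta_n$ be square integrable and $\mathcal F_{n+1}$-measurable for a filtration $(\mathcal F_n)$, with $E(\zeta_n\mid\mathcal F_n)=0$. If $\sum E(\zeta_n^2\mid\mathcal F_n)<\infty$ a.s., then $\sum\zeta_n$ converges a.s.

(C) (Kronecker's lemma.) If $t>0$ and $\sum n^{-t}u_n$ converges, then $n^{-t}\sum_{k=1}^n u_k\to0$.

## 3. Proof of the theorem.

After a translation, $\theta=0$. Write

$$A=c\alpha,\qquad \rho=\min(A,\tfrac12).$$

In almost sure statements, the constants implied by $O(\cdot)$ may depend on the sample point.

STEP 1. *The coupling.* Since $F_x$ is nondecreasing and left continuous,

$$Q(x,z)<t\iff z<F_x(t). \tag{3.1}$$

Hence $Q(x,U)$ has law $H_x$ when $U$ is uniform on $(0,1)$. The half-line $(-\infty,t)$ is open, so Condition 5 makes $x\mapsto F_x(t)$ lower semicontinuous. For each $t$ the pairs $(x,z)$ satisfying (3.1) therefore form an open set. Thus $Q$ is jointly Borel measurable, and $M(x)=\int_0^1Q(x,z)\,dz$ is Borel as well.

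Take independent random variables $X_1,U_1,U_2,\dots$, with $X_1$ of law $\mu$ and each $U_n$ uniform on $(0,1)$. Define

$$Y_n=Q(X_n,U_n),\qquad V_n=Q(0,U_n),\qquad X_{n+1}=X_n-cn^{-1}Y_n .$$

Let $E_n$ denote conditional expectation given $\mathcal F_n=\sigma(X_1,U_1,\dots,U_{n-1})$. The variables $X_1,\dots,X_n$ are $\mathcal F_n$-measurable, and $U_n$ is independent of $\mathcal F_n$. So $Y_n$ has conditional law $H_{X_n}$ given $\mathcal F_n$, and (i) and (ii) hold.

STEP 2. *The rate.* Put $a(x)=cM(x)/x$ for $x\neq0$, and $a(0)=A$. Condition 6 says that

$$a(x)=A+O(|x|^\beta)\qquad\text{as }x\to0. \tag{3.2}$$

Using (3.2) near $0$ and Conditions 1–3 elsewhere, we see that $0<a\le K$ for some integer $K$, and that $a$ is bounded away from zero on bounded sets. With $a_n=a(X_n)$ and $\xi_n=Y_n-M(X_n)$, the recursion and Condition 4 give

$$X_{n+1}=(1-a_n/n)X_n-c\,\xi_n/n,\qquad E_n\xi_n=0,\qquad E_n\xi_n^2\le\tau^2. \tag{3.3}$$

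By induction, every $X_n$ is square integrable.

LEMMA 3.1. *If $0<s<\rho$, then $X_n=O(n^{-s})$ a.s.*

PROOF. Define

$$w_n=\exp\Big(\sum_{k=1}^{n-1}\frac{\min(a_k,s)}{k}\Big).$$

Then $w_{n+1}$ is $\mathcal F_n$-measurable and $1\le w_{n+1}\le(en)^s$. For $n\ge K$, the inequality $1-u\le e^{-u}$ gives

$$0\le w_{n+1}(1-a_n/n)\le w_n .$$

Multiply the recursion in (3.3) by $w_{n+1}$, square, and apply $E_n$. The cross term vanishes, and with $C=e^{2s}c^2\tau^2$ we obtain

$$E_n\big[(w_{n+1}X_{n+1})^2\big]\le(w_nX_n)^2+Cn^{2s-2},\qquad n\ge K .$$

The last term is summable because $s<\frac12$. Hence $(w_nX_n)^2+C\sum_{k\ge n}k^{2s-2}$, $n\ge K$, is a nonnegative supermartingale. By (A),

$$\sup_n\,w_n|X_n|<\infty\quad\text{a.s.} \tag{3.4}$$

Fix a sample point at which (3.4) holds. Since $w_n\ge1$, the sequence $(X_n)$ is bounded. Hence $\inf_n a_n>0$, and so $w_n\to\infty$. Now (3.4) gives $X_n\to0$, so that $a_n\to A>s$. Choose $N$ with $a_k\ge s$ for all $k\ge N$. Then

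$$w_n\ge\exp\Big(s\sum_{k=N}^{n-1}\frac1k\Big)\ge(n/N)^s,\qquad n\ge N,$$

and (3.4) yields the lemma. $\square$

STEP 3. *The remainder.* We treat (iii) and (iv) together. Put $D_0=0$ and

$$D_n=n^AX_{n+1}+c\sum_{k=1}^nk^{A-1}V_k .$$

Write $n^A-(n-1)^A=A_nn^{A-1}$, so that $A_n=A+O(1/n)$, and let $\eta_n=\xi_n-V_n$. By (3.3),

$$D_n-D_{n-1}=n^{A-1}\big[(A_n-a_n)X_n-c\,\eta_n\big]. \tag{3.5}$$

The variable $\eta_n$ is square integrable and $\mathcal F_{n+1}$-measurable. Since $E_nV_n=M(0)=0$, it equals $Y_n-V_n$ minus its conditional mean. Consequently

$$E_n\eta_n=0,\qquad E_n\eta_n^2\le E_n\big[(Y_n-V_n)^2\big]=\int_0^1\big(Q(X_n,z)-Q(0,z)\big)^2dz . \tag{3.6}$$

Let $\delta=\min(\beta,\gamma/2)\le1$, and fix any $\varepsilon$ with $0\le\varepsilon<\rho\delta$. Choose $s\in(0,\rho)$ so close to $\rho$ that

$$s+s\delta>\rho+\varepsilon .$$

In particular $s\delta>\varepsilon$. Lemma 3.1, together with (3.2), (3.6) and Condition 7, gives

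$$(A_n-a_n)X_n=O(n^{-s-s\delta}),\qquad E_n\eta_n^2=O(n^{-2s\delta})\quad\text{a.s.}$$

By the first estimate, $\sum n^{\rho+\varepsilon-1}(A_n-a_n)X_n$ converges absolutely a.s. By the second, and because $\rho\le\frac12$, the terms of $\sum n^{\rho+\varepsilon-1}\eta_n$ have conditional variances $O(n^{-1-2(s\delta-\varepsilon)})$. This series therefore converges a.s. by (B). In view of (3.5),

$$\sum_{n=1}^\infty n^{\rho+\varepsilon-A}(D_n-D_{n-1})\quad\text{converges a.s.} \tag{3.7}$$

If $A\le\frac12$, then $\rho=A$, and (3.7) with $\varepsilon=0$ says that $D_n$ converges a.s. This is (iv).

If $A>\frac12$, then $\rho=\frac12$. An $\varepsilon$ as in (iii) satisfies $\varepsilon<\rho\delta$ and $A-\frac12-\varepsilon>0$. So (3.7) and (C) give $n^{1/2-A}D_n=o(n^{-\varepsilon})$ a.s. This is (iii), and the theorem is proved. $\square$

REMARK. Two hypotheses can be relaxed at no cost. Condition 5 served only to make $Q$ measurable. By (3.1), it is enough that $x\mapsto F_x(t)$ be Borel for each $t$. The moment assumption on $\mu$ can be dropped as well. Indeed, the proof applies to every constant starting value, and $X_1$ is independent of $(U_n)$, so Fubini's theorem gives (iii) and (iv) for an arbitrary initial law.
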